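# The Complexity of Weakly Non-Negative Supermartingales for Omega-Regular Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy supermartingales certify almost-sure termination and ω-regular properties, and they need to be non-negative only where they rank. It has been open whether they admit complete synthesis in polynomial time. We settle the complexity of this problem for linear certificates of linear probabilistic programs with real variables, finite probabilistic branching and demonic non-determinism.

Our main theorem concerns all verification methods. It is NP-hard to distinguish programs that have a linear lazy Streett supermartingale from programs in which some scheduler violates the specification with probability one. This holds with four variables and one probabilistic transition. Hence, unless P = NP, no sound polynomial-time verifier proves everything that the lazy rule proves. The same conclusion holds for termination.

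Deciding whether a linear lazy lexicographic certificate exists is ∃ℝ-complete. It is NP-complete for the worst-case fragment that was designed for LP solvers. That fragment can nevertheless be bypassed. We give a sound rule that contains it and has complete synthesis in time $2^k\cdot\mathrm{poly}$, where $k$ counts the transitions whose branches differ by more than a constant shift. For additive noise, where the fragment is already NP-hard, this is polynomial time.

## 1 Introduction

**Background: weak non-negativity and automated synthesis.** A ranking supermartingale proves almost-sure termination by decreasing in expectation while staying non-negative. Streett supermartingales extend the method to ω-regular properties [3, 4]. For linear programs and linear templates, a lexicographic ranking supermartingale can be found in polynomial time whenever one exists [5].

Non-negativity excludes many natural certificates, so it has been weakened in stages. A first relaxation retains polynomial-time synthesis for bounded noise [6]. The *lazy* certificates of Takisaka, Zhang, Wang and Liu [2] go further. A component must be non-negative only where it ranks, provided that it stays negative once it becomes negative. Takisaka, Qing and Zhang [1] extended lazy certificates to ω-regular properties and polynomial templates, and reported a large gain in verified benchmarks.

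Their algorithm has two options. STAB imposes the lazy condition itself and uses a non-linear solver. WORST imposes a stronger condition that is suitable for linear programming (LP). Both search over subsets of the program to be ranked next. Whether this search can be made complete and polynomial-time is recorded as open in [1, Section 7]. Without probabilistic choice, complete synthesis takes polynomial time [7].

**Challenge: hardness of finding and hardness of replacing.** A hardness result for synthesis would answer that question, but it would leave a more important one open. Users want the programs verified, and any proof will do. A class of certificates may be hard to search while a larger class is easy, as happens with hypothesis classes in learning theory [8].

Call a verifier *sound* if it accepts only programs that satisfy their specification almost surely. Say that it *subsumes* a proof rule if it accepts every program with a linear certificate for that rule. The verifier may use any invariants, templates or program transformations. The question is whether a sound polynomial-time verifier can subsume weak non-negativity.

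**Contributions.** We show that the two options behave differently. All results concern the model of Section 3. It has real variables, closed polyhedral guards, affine updates, finite probabilistic branching and demonic non-determinism. Supplied invariants are part of the guards, and ranking levels are assigned to transitions, as in [2].

1. Unless P = NP, no sound polynomial-time verifier subsumes STAB. One probabilistic transition suffices, with four variables for Streett conditions and six for termination (Theorems 4.1 and 4.6).
2. Existence of a linear certificate, with any number of components, is ∃ℝ-complete for STAB and NP-complete for WORST (Theorems 5.1 and 5.2). So the open question has a negative answer unless P = NP.
3. We introduce *tempered* certificates, which are sound and include all linear WORST certificates. Linear tempered certificates have a complete LP-based synthesis algorithm that runs in time $2^k\cdot\mathrm{poly}$, where $k$ is the number of non-additive transitions (Theorems 6.3 and 7.1).
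4. Even for unbounded $k$, a reduction like that of Theorem 4.1 cannot exist for WORST unless NP = coNP (Theorem 7.3).

**Table 1.** Complexity of linear lexicographic certificates.

| Rule | Existence of a certificate | Subsuming the rule soundly |
|---|---|---|
| Non-negative (termination) [5] | polynomial | polynomial |
| WORST | NP-complete, even for $k=0$ | time $2^k\cdot\mathrm{poly}$ |
| STAB | ∃ℝ-complete | NP-hard, even for $k=1$ |

Section 2 explains the main ideas, and Section 3 gives preliminaries. Section 4 proves the main theorem, and Section 5 classifies synthesis. Sections 6 and 7 present the tempered rule and its algorithm. Related work and the conclusion are in Sections 8 and 9.

## 2 Summary of Technical Key Points

### 2.1 From a Coin Toss to a Multiplication

Let the program variables hold the coefficients of a polynomial $q(t)$. For each number $\theta$, the value $q(\theta)$ is linear in those variables, so it is a candidate certificate.

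Let a fair coin replace $q(t)$ by one of
$$\tfrac{2}{C}(C-t)\,q(t)\qquad\text{and}\qquad \tfrac{2}{C}\,t\,q(t).$$
For every $\theta\in(0,C)$, this step preserves both the mean and the sign of $q(\theta)$. It therefore satisfies the lazy conditions, and it multiplies the certificate by a number that the program does not know.

Suppose that $\theta$ must be an integer outside a given set of *forbidden* integers. If $p$ is forbidden, then subtracting a non-negative multiple of $(t-p)^2-1$ cannot increase $q(\theta)$. Start from $q(t)=x-t$, multiply by $C-t$, and cancel the quadratic term using a forbidden $p$ near $x$. The result is linear again, and its root has moved to the right.

The root can never pass an allowed integer. If all integers are forbidden, it can cross the whole range, which we make a violation of the specification. An exponentially long sequence of heads is needed, but such a sequence occurs almost surely.

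### 2.2 From Worst-Case Decrease to Exponential Moments

WORST offers each probabilistic transition two alternatives. Either the certificate is non-negative there and decreases in expectation, or no outcome increases it. Choosing between them is NP-hard.

With additive noise, both alternatives imply that $e^{\lambda\eta}$ does not increase in expectation, where $\eta$ is the certificate and $\lambda>0$ is small. This single condition suffices for soundness, and it is convex. For linear $\eta$ we remove the exponential and solve the resulting conditions by a short sequence of LPs.

## 3 Preliminaries

Numbers in inputs are rational and written in binary. The class ∃ℝ consists of the problems that reduce in polynomial time to the existential theory of the reals. Standard facts on polyhedra and LP can be found in [9].

### 3.1 Linear Probabilistic Programs

**Definition 3.1 (linear PP).** A *linear probabilistic program* $\mathcal P$ has a finite set $L$ of locations, $n$ real variables and a finite set $\Delta$ of transitions. Its states are the pairs $s=(\ell,\boldsymbol x)\in L\times\mathbb R^n$. A transition $\tau$ consists of the following.

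- A *guard* $G_\tau=\{\ell\}\times G$, where $G$ is a nonempty polyhedron given by non-strict inequalities.
- Finitely many *branches*. Branch $i$ has probability $p_{\tau,i}>0$ and leads to the state $\tau_i(s)=(\ell_i,A_i\boldsymbol x+\boldsymbol b_i)$. The probabilities sum to one.

A transition is *probabilistic* if it has more than one branch. It is *additive* if $\ell_i$ and $A_i$ do not depend on $i$. In particular, non-probabilistic transitions are additive.

At each step, a *scheduler* uses the history to choose a transition whose guard contains the current state. The run ends if there is none.

A *Streett pair* $(\mathsf{Fin},\mathsf{Inf})$ consists of two disjoint subsets of $\Delta$. A run *violates* it if the run takes transitions in $\mathsf{Fin}$ infinitely often and transitions in $\mathsf{Inf}$ finitely often. The program *satisfies the pair almost surely* if violation has probability zero for every initial state and scheduler. Termination is the pair $(\Delta,\emptyset)$.

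### 3.2 Lazy Certificates

Let $\eta$ be a real function on states. It is *linear* if it is affine at each location. Its *jumps* and its *drift* are
$$J_{\tau,i}\eta(s)=\eta(\tau_i(s))-\eta(s),\qquad d_\tau\eta(s)=-\sum_i p_{\tau,i}\,J_{\tau,i}\eta(s).$$
Each condition below holds *at* $\tau$ if it holds for all $s\in G_\tau$ and all branches $i$.

| Condition | Requirement |
|---|---|
| Rank | $d_\tau\eta(s)\ge1$ |
| UnAffect | $d_\tau\eta(s)\ge0$ |
| NonNeg | $\eta(s)\ge0$ |
| StabNeg | $\eta(s)<0\Rightarrow\eta(\tau_i(s))<0$ |
| Worst | $J_{\tau,i}\eta(s)\le0$ |

For linear $\eta$, Farkas' lemma turns every condition except StabNeg into a linear system of polynomial size.

**Definition 3.2 (components and certificates).** Let $\emptyset\ne T\subseteq U\subseteq\Delta$. A *component over $U$ ranking $T$* is a function that satisfies UnAffect on $U$, and Rank and NonNeg on $T$.

- It is a *STAB component* if StabNeg holds on $U\setminus T$.
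- It is a *WORST component* if Worst holds on all of $U\setminus T$, or NonNeg holds on all of $U$.

A *certificate* of either kind is a sequence $\eta_1,\dots,\eta_r$ of components of that kind, with $\eta_j$ over $U_j$ ranking $T_j$, such that
$$U_1=\Delta\setminus\mathsf{Inf},\qquad U_{j+1}=U_j\setminus T_j,\qquad \mathsf{Fin}\subseteq T_1\cup\dots\cup T_r .$$

STAB certificates are the lazy lexicographic Streett supermartingales of [1], with unit decrease, stated for transitions. The second alternative for WORST covers the non-negative components that the algorithm of [1] tries first. Every WORST component is a STAB component.

**Lemma 3.3.** If a linear certificate of some kind exists, then every $U\subseteq\Delta\setminus\mathsf{Inf}$ that meets $\mathsf{Fin}$ has a linear component of that kind over $U$.

*Proof.* Take the least $j$ with $T_j\cap U\neq\emptyset$. Then $U\subseteq U_j$, and $\eta_j$ is a component over $U$ ranking $T_j\cap U$. ∎

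### 3.3 A Soundness Lemma

The next lemma adapts the "coin-tossing state" argument of [2]. It does not assume that $\eta$ is linear.

**Lemma 3.4.** Let $\eta$ satisfy UnAffect on $U$ and Rank on $T\subseteq U$, and let $\rho<1$. Suppose that, from every state with $\eta<-1$ and under every scheduler, the probability of taking a transition in $T$ before any transition outside $U$ is at most $\rho$. Then, almost surely, a run that eventually uses only $U$ uses $T$ finitely often.

*Proof.* Fix an initial state, a scheduler and a time $t_0$. Let $E$ be the event that all transitions from time $t_0$ on lie in $U$ and infinitely many lie in $T$. Let $\mathcal F_t$ record the history up to and including the choice of transition at time $t$. Each $\mathcal F_t$ is finite.

Call a time $t\ge t_0$ *risky* if the chosen transition has a successor with $\eta<-1$. Let $p$ be the least branch probability in the program. At a risky time,
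$$\mathbb P(E\mid\mathcal F_t)\le1-p(1-\rho).$$
By Lévy's zero–one law, almost every run in $E$ has only finitely many risky times.

Fix $t_1\ge t_0$. Let $\zeta\ge t_1$ be the first time that is risky, or at which the run ends or leaves $U$. For $t\ge t_1$, the process $\eta(s_{t\wedge\zeta})$ is a supermartingale bounded below by $\min\{\eta(s_{t_1}),-1\}$. It loses at least one in expectation at each $T$-step before $\zeta$. So the number of these steps has finite expectation, and $\mathbb P(E\cap\{\zeta=\infty\})=0$. Taking the union over $t_1$ and then over $t_0$ proves the claim. ∎

**Corollary 3.5.** A certificate whose components all satisfy the hypothesis of Lemma 3.4 implies almost-sure satisfaction. This includes every STAB certificate.

*Proof.* On a violating run, take the least $j$ such that $T_j$ is used infinitely often. The run eventually uses only $U_j$, so Lemma 3.4 applies. For a STAB component the hypothesis holds with $\rho=0$. ∎

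## 4 Hardness of Subsuming Lazy Supermartingales

This section proves the main theorem in three steps.

- We state the theorem and its consequences.
- We construct a program from a system of incongruences and analyse it.
- We transfer the result to termination.

### 4.1 Formal Statement

An instance of *Simultaneous Incongruences* is a list of integer pairs $(r_j,m_j)$ with $0\le r_j<m_j$. It is *solvable* if some integer $\theta$ satisfies $\theta\not\equiv r_j\pmod{m_j}$ for every $j$. Deciding solvability is NP-complete [10], [11, problem AN2].

**Theorem 4.1.** From an instance $I$ one can construct, in polynomial time, a linear PP $\mathcal P_I$, a transition $\tau_0$ and a state $s_0$ with the following properties. The program has four variables, and its only probabilistic transition is a fair coin toss.

(a) If $I$ is solvable, then $\mathcal P_I$ has a linear STAB certificate for $(\{\tau_0\},\emptyset)$ with one component.

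(b) If $I$ is not solvable, then under some scheduler the run from $s_0$ violates this pair with probability one.

**Corollary 4.2.** Unless P = NP, no sound polynomial-time verifier for linear PPs subsumes STAB. Moreover, existence of a STAB certificate is NP-hard for every template class that contains the linear functions.

*Proof.* Such a verifier accepts $\mathcal P_I$ exactly when $I$ is solvable. In case (b), Corollary 3.5 excludes STAB certificates from every template class. ∎

### 4.2 The Program

Put $M=\prod_jm_j$ and $C=M+2$. Let $h$ be least with $2^h>M$. Define
$$S_{j,i}=\{r_j+m_jv\mid v=0,\dots,2^i-1\},\qquad R_{j,i}=2r_j+m_j(2^{i+1}-1).$$
Then
$$S_{j,i+1}=S_{j,i}\cup(R_{j,i}-S_{j,i}),\qquad 2p\le R_{j,i}\ \text{ for all } p\in S_{j,i}.\tag{1}$$
Thus $h$ optional reflections generate $S_{j,h}$ from $r_j$. Describing exponentially many points by reflections is an idea from [12, 13].

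The variables are $a,b,c,u$. The locations are $\ell$, $\ell'$ and $\ell_{j,i}$ for $0\le i\le h$. The transitions are listed below, where $0\le i<h$ and $R$ abbreviates $R_{j,i}$. Assignments are simultaneous, and variables that are not assigned keep their values.

| Name | Locations | Guard | Update |
|---|---|---|---|
| coin | $\ell\to\ell'$ | true | heads: $(a,b,c)\leftarrow\frac2C(-b,\ Cb-c,\ Cc)$; tails: $(a,b,c)\leftarrow\frac2C(b,\ c,\ 0)$ |
| restart | $\ell'\to\ell$ | $a\le0,\ b\ge0,\ c\ge0$ | $(b,c)\leftarrow(Ma,\ 0)$ |
| enter | $\ell'\to\ell_{j,0}$ | $a\ge0$ | $(u,c)\leftarrow(r_ja,\ c+(1-r_j^2)a)$ |
| keep | $\ell_{j,i}\to\ell_{j,i+1}$ | $2u\le Ra$ | none |
| reflect | $\ell_{j,i}\to\ell_{j,i+1}$ | $2u\le Ra$ | $(u,c)\leftarrow(Ra-u,\ c-R^2a+2Ru)$ |
| exit | $\ell_{j,h}\to\ell$ | true | $b\leftarrow b+2u$ |
| $\tau_0$ | $\ell\to\ell$ | $b\le0,\ Mb+c\ge0$ | $(b,c)\leftarrow(-1,0)$ |

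The state $s_0$ is at $\ell$, with $b=-1$ and $a=c=u=0$. The program has polynomial size.

A state at $\ell$ *represents* the polynomial $bt+c$, and a state at $\ell'$ represents $at^2+bt+c$. Heads multiplies the represented polynomial by $2(C-t)/C$. Tails multiplies it by $2t/C$.

### 4.3 Proof of Theorem 4.1

*Proof of (a).* Solutions are periodic modulo $M$, so there is a solution $\theta\in\{1,\dots,M\}$. For each $j$, define integers
$$\theta_{j,h}=\theta,\qquad\theta_{j,i}=\min\{\theta_{j,i+1},\ R_{j,i}-\theta_{j,i+1}\}.$$
We have $\theta_{j,0}\ne r_j$. Otherwise (1) would give $\theta_{j,i}\in S_{j,i}$ for every $i$, and hence $\theta\equiv r_j\pmod{m_j}$.

Define the linear function
$$\eta=\begin{cases}b\theta+c&\text{at }\ell,\\ a\theta^2+b\theta+c&\text{at }\ell',\\ a\theta^2+b\theta+\varphi(\theta_{j,i})&\text{at }\ell_{j,i},\end{cases}\qquad\text{where }\varphi(t)=c+2ut-at^2 .$$

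On the guard of $\tau_0$ we have $\eta\ge Mb+c\ge0$. After $\tau_0$ the value is $-\theta\le-1$. So Rank and NonNeg hold at $\tau_0$.

The coin multiplies $\eta$ by $2(C-\theta)/C$ or by $2\theta/C$. Both factors are positive and their mean is one. So UnAffect and StabNeg hold at the coin.

It remains to show that no other transition increases $\eta$.

- The jump of restart is $a\theta(M-\theta)-b\theta-c$, which is at most zero on its guard.
- The jump of enter is $a\,(1-(\theta_{j,0}-r_j)^2)$. It is at most zero, because $a\ge0$ and $\theta_{j,0}-r_j$ is a nonzero integer.
- The jump of exit is zero, because $\theta_{j,h}=\theta$.
- Keep leaves the polynomial $\varphi(t)$ unchanged, and reflect replaces it by $\varphi(R-t)$. Also $\{\theta_{j,i+1},R-\theta_{j,i+1}\}=\{\theta_{j,i},R-\theta_{j,i}\}$. So the jump of either transition is zero or
$$\varphi(R-\theta_{j,i})-\varphi(\theta_{j,i})=(2u-Ra)(R-2\theta_{j,i}).$$
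The first factor is at most zero by the guard. The second is at least zero by the definition of $\theta_{j,i}$.

Hence $\eta$ is a STAB component over $\Delta$ ranking $\{\tau_0\}$. ∎

*Proof of (b).* Since $I$ is not solvable and $2^h>M$, every integer in $[0,M]$ belongs to some $S_{j,h}$.

Call a state *good* if it is at $\ell$ and represents $D(x-t)$ for some $D>0$ and some *root* $x\ge0$. The state $s_0$ is good. The scheduler works in rounds, each leading from a good state to a good state.

If $x\ge M$, then $\tau_0$ is enabled, and the round consists of $\tau_0$. Otherwise the scheduler tosses the coin.

After tails we have $a<0$, $b\ge0$ and $c=0$. The scheduler takes restart, which gives a good state with root $0$.

After heads the state represents $a(x-t)(C-t)$, where $a=2D/C>0$. Let $c'$ be the current value of $c$. Choose an integer $p\in[0,M]$ with $|x-p|\le\frac12$, and choose $j$ with $p\in S_{j,h}$. By (1) there are $p_i\in S_{j,i}$ such that
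$$p_0=r_j,\qquad p_{i+1}\in\{p_i,\ R_{j,i}-p_i\},\qquad p_h=p.$$
The scheduler enters $\ell_{j,0}$ and takes the corresponding keep and reflect transitions. By induction, at $\ell_{j,i}$ we have
$$u=ap_i,\qquad c=c'+a(1-p_i^2).$$
All guards therefore hold by (1). After exit, the state represents
$$a\left[(x-t)(C-t)-(t-p)^2+1\right].$$
This polynomial is affine, with slope $-a(C+x-2p)$. Since $0\le x<M$, we have $1<C+x-2p\le M+3$. So the new state is good, and its root is
$$x+\frac{1-(x-p)^2}{C+x-2p}\ \ge\ x+\frac1{2(M+3)} .$$

Put $K=2M(M+3)$. From any good state, at most $K$ consecutive heads bring the root to $M$ or beyond. So $\tau_0$ is taken within $K+1$ rounds with probability at least $2^{-K}$. A round has at most $h+3$ steps. With $H=(K+1)(h+3)$, every good state and every $v\in\mathbb N$ thus satisfy
$$\mathbb P(\tau_0\text{ is not taken within }vH\text{ steps})\le(1-2^{-K})^v.\tag{2}$$
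The state after $\tau_0$ is good again. Hence $\tau_0$ is taken infinitely often almost surely. ∎

**Remark 4.3 (program MDPs).** Theorem 4.1 carries over to the state-based model of [1]. Add a location for each transition $\tau$, with its guard as invariant, and a location for each branch. Give them the values $\eta(s)$ and $\eta(\tau_i(s))$, respectively. An action whose guard fails leads to an absorbing copy of the current location, with the same value. Let $S_{\mathsf{Fin}}$ be the states at the location of $\tau_0$. In case (a), the extended function is a lazy Streett supermartingale map. Case (b) concerns only runs and is unaffected.

The construction also yields a statement without probabilities.

**Corollary 4.4.** Consider non-probabilistic linear programs with four variables, an initial state and a polyhedron of bad states. It is NP-hard to distinguish those with an inductive safety invariant consisting of one strict linear inequality per location from those that can reach a bad state.

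*Proof.* Replace the coin by a non-deterministic choice, and let $G_{\tau_0}$ be the bad set. In case (a), the set $\{\eta<0\}$ is such an invariant. In case (b), the bad set is reachable from $s_0$. ∎

### 4.4 From Streett Conditions to Termination

Let $\mathcal P$ have a distinguished non-probabilistic transition $\tau_0$. We form $\mathcal P^+$ by adding two variables $y$ and $z$, which act as a budget.

- Every transition other than $\tau_0$ receives the extra guard $y\ge0$ and the update $y\leftarrow y-1$.
- The transition $\tau_0$ receives the update $(y,z)\leftarrow(z+1,z+1)$.

Additive transitions remain additive.

**Lemma 4.5.** The following hold for STAB and for WORST.

(a) If $\mathcal P$ has a linear component over $\Delta$ ranking a set that contains $\tau_0$, then $\mathcal P^+$ has a linear termination certificate with at most two components.

(b) If $\mathcal P$ has one location and $\mathcal P^+$ has a linear termination certificate, then $\mathcal P$ has a linear component over $\Delta$.

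*Proof.* For (a), use the given component first. The function $y$ then ranks all remaining transitions.

For (b), write the first component as $\eta(\boldsymbol x)+\alpha y+\beta z$. The guard of $\tau_0$ leaves $y$ free and its update overwrites $y$, so UnAffect at $\tau_0$ forces $\alpha=0$. Every guard leaves $z$ free, so NonNeg at a ranked transition forces $\beta=0$. Hence $\eta$ is a component for $\mathcal P$. ∎

**Theorem 4.6.** For linear PPs with six variables and one probabilistic transition, it is NP-hard to distinguish those with a two-component linear STAB termination certificate from those that do not terminate almost surely.

*Proof.* If $I$ is solvable, then $\mathcal P_I^+$ has such a certificate by Lemma 4.5(a).

Otherwise, start from $s_0$ with $y=z=H$ and use the scheduler above. After $i\ge0$ uses of $\tau_0$, the budget starts at $H+i$. By (2), the conditional probability of exhausting it before the next use is at most $(1-2^{-K})^{1+\lfloor i/H\rfloor}$. These bounds are less than one and have a finite sum. So the run is infinite with positive probability. ∎

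## 5 The Exact Complexity of Synthesis

We now classify the existence problem for each option. The number of components is unrestricted. Below, $\boldsymbol e_i$ denotes a unit vector.

### 5.1 The STAB Option

**Theorem 5.1.** Deciding whether a linear PP has a linear STAB certificate for a given Streett pair is ∃ℝ-complete. Hardness holds for termination of programs with one location.

*Proof.* For membership, guess the sets $T_j$, of which there are at most $|\Delta|$. StabNeg says that the linear system
$$s\in G_\tau,\qquad\eta(s)<0,\qquad\eta(\tau_i(s))\ge0$$
has no solution. By Motzkin's transposition theorem, this is an existential condition of polynomial size on multipliers and on the coefficients of $\eta$. Farkas' lemma handles the other conditions.

For hardness we use the ∃ℝ-complete problem ETR-INV [14]. It asks for $\boldsymbol t\in[\frac12,2]^n$ satisfying given equations of the forms $t_i=1$, $t_i+t_j=t_l$ and $t_it_j=1$. Write all its linear constraints, including the range constraints, as inequalities $\boldsymbol g\cdot(1,\boldsymbol t)\ge0$.

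The program $\mathcal P$ has one location, variables $x_0,\dots,x_n$, and the following transitions.

- For each $\boldsymbol g$: guard true and update $\boldsymbol x\leftarrow\boldsymbol x-\boldsymbol g$.
- For each equation $t_it_j=1$: guard $\boldsymbol x\in\mathrm{span}(\boldsymbol e_0,\boldsymbol e_i)$, and a fair choice between $A\boldsymbol x$ and $2\boldsymbol x-A\boldsymbol x$. Here $A\boldsymbol x=\frac12(x_0\boldsymbol e_j+x_i\boldsymbol e_0)$.
- The transition $\tau_0$: guard $\boldsymbol x=\boldsymbol 0$ and update $\boldsymbol x\leftarrow-\boldsymbol e_0$.

Given a solution $\boldsymbol t$, put $\eta(\boldsymbol x)=\boldsymbol x\cdot(1,\boldsymbol t)$. Transitions of the first type do not increase $\eta$. Those of the second type multiply it by $t_j/2$ or by $2-t_j/2$, which are positive and have mean one. So $\eta$ is a STAB component over $\Delta$ ranking $\{\tau_0\}$.

Conversely, let $\eta=\boldsymbol w\cdot\boldsymbol x+\gamma$ be a STAB component over $\Delta$. Transitions of the second type have zero drift, so they are not ranked. Ranking a transition of the first type would make $\eta$ non-negative everywhere and hence constant, which contradicts Rank. So $\eta$ ranks exactly $\tau_0$, and $w_0\ge1$.

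Put $t_i=w_i/w_0$. UnAffect gives all the linear constraints. For an equation $t_it_j=1$, take a point of its guard with $\eta<0$. Consider the line through this point in direction $\boldsymbol v=-w_i\boldsymbol e_0+w_0\boldsymbol e_i$. The line lies in the guard, and $\eta$ is constant on it. By StabNeg, $\eta(A\boldsymbol x)$ is negative on the whole line, so
$$0=\boldsymbol w\cdot A\boldsymbol v=\tfrac12(w_0^2-w_iw_j).$$
Hence $t_it_j=1$. By Lemma 4.5, $\mathcal P^+$ has a linear STAB termination certificate exactly when the instance is solvable. ∎

### 5.2 The WORST Option

**Theorem 5.2.** Deciding whether a linear PP has a linear WORST certificate for a given Streett pair is NP-complete. Hardness holds for termination of programs with one location and only additive transitions.

*Proof.* For membership, guess the sets $T_j$ and the alternative used by each component, and solve an LP.

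For hardness, take a 3-CNF formula with at least one clause. The program $\mathcal P$ has a variable $x_0$ and a variable $x_l$ for each literal $l$. Its transitions are as follows.

- For each clause $F$: guard true and update $\boldsymbol x\leftarrow\boldsymbol x+\boldsymbol e_0-\sum_{l\in F}\boldsymbol e_l$.
- For each literal $l$: the guard requires every variable except $x_{\neg l}$ to be non-negative. The update is $\boldsymbol x\leftarrow\boldsymbol x-\boldsymbol e_0\pm4\boldsymbol e_l$, with a fair sign.
- The transition $\tau_0$: guard $\boldsymbol x=\boldsymbol 0$ and update $\boldsymbol x\leftarrow-\boldsymbol e_0$.

Given a satisfying assignment, put $\eta=x_0+\sum_{l\text{ true}}x_l$. It ranks $\tau_0$ and the transitions of the true literals. It satisfies Worst at every other transition.

Conversely, let $\eta=\boldsymbol w\cdot\boldsymbol x+\gamma$ be a WORST component over $\Delta$ ranking $T$. It is not constant, so NonNeg fails at the clause transitions. Hence these are not in $T$, and Worst holds outside $T$. Every other transition has drift $w_0$, so $w_0\ge1$.

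Call a literal $l$ *chosen* if $w_l\ge w_0/3$. Worst at the clause transitions shows that every clause contains a chosen literal. The transition of a chosen literal has the positive jump $4w_l-w_0$, so it lies in $T$. Its guard leaves $x_{\neg l}$ free, so NonNeg forces $w_{\neg l}=0$. The chosen literals are therefore consistent, and they satisfy the formula. Lemma 4.5 completes the reduction. ∎

## 6 Tempered Supermartingales and Their Soundness

We now define a rule that contains linear WORST. We first characterize its new condition in linear terms, and then prove soundness and the inclusion.

**Definition 6.1 (tempered certificates).** A function $\eta$ is *tempered at* $\tau$ if, for some $\lambda>0$,
$$\sum_ip_{\tau,i}\exp\bigl(\lambda J_{\tau,i}\eta(s)\bigr)\le1\qquad\text{for all }s\in G_\tau .\tag{3}$$
For $N\subseteq U$, a component over $U$ is *$N$-tempered* if it satisfies NonNeg on $N$ and is tempered on $U\setminus N$. The set $N$ is *admissible* if $N=U$, or if $N$ contains no additive transition. A *tempered certificate* is a sequence as in Definition 3.2 in which each component is $N$-tempered for some admissible $N$.

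By Jensen's inequality, (3) remains true when $\lambda$ is decreased. So one $\lambda$ serves for all of $U\setminus N$.

**Lemma 6.2.** A linear function $\eta$ is tempered at $\tau$ if and only if the following hold.

(i) The drift $d_\tau\eta$ is non-negative on $G_\tau$.

(ii) Every jump $J_{\tau,i}\eta$ is bounded above on $G_\tau$.

(iii) Every jump vanishes at each point of $G_\tau$ where the drift vanishes.

*Proof.* Let $f_\lambda(s)$ be the left side of (3).

Assume (3). Jensen's inequality gives $\exp(-\lambda d_\tau\eta(s))\le f_\lambda(s)\le1$, which proves (i). If the drift is zero at $s$, then equality holds. All jumps at $s$ are then equal, and so they are zero. This proves (iii). Each summand in (3) is at most one, which proves (ii).

Conversely, write the guard as the convex hull of a finite set $V$ plus a cone. By (ii), no jump increases along a direction of the cone. Since $f_\lambda$ is convex, its supremum on the guard is its maximum on $V$.

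Let $v\in V$. If the drift at $v$ is zero, then $f_\lambda(v)=1$ by (iii). Otherwise $f_0(v)=1$, and the derivative in $\lambda$ at zero is $-d_\tau\eta(v)<0$. As $V$ is finite, (3) holds for small $\lambda$. ∎

**Theorem 6.3.** A linear PP with a tempered certificate satisfies its Streett pair almost surely. Every linear WORST certificate is a tempered certificate.

*Proof.* Let $\eta$ be an $N$-tempered component over $U$ ranking $T$. Start in a state with $\eta<-1$, and stop when $\eta\ge0$, or when the run ends or leaves $U$. No transition in $N$ is enabled while $\eta<0$. So the stopped process $e^{\lambda\eta}$ is a non-negative supermartingale, and it reaches $[1,\infty)$ with probability at most $e^{-\lambda}$. A transition in $T$ requires $\eta\ge0$. Thus Corollary 3.5 applies with $\rho=e^{-\lambda}$.

Now let $\eta$ be a linear WORST component. If NonNeg holds on all of $U$, take $N=U$. Otherwise let $N$ consist of the non-additive transitions in $T$. On $U\setminus T$, the condition Worst implies (3).

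It remains to consider an additive $\tau\in T$. There $J_{\tau,i}\eta+d_\tau\eta$ is a constant for each $i$, and $d_\tau\eta\ge1$. So (i) and (ii) of Lemma 6.2 hold, and (iii) is vacuous. ∎

**Example 6.4.** In the program $\mathcal P$ of Theorem 5.2, the sum of all variables is an $\emptyset$-tempered component ranking $\{\tau_0\}$. This is so whether or not the formula is satisfiable. These programs are easy to verify, although it is NP-hard to decide whether they have linear WORST certificates.

## 7 Automated Synthesis Algorithm

### 7.1 Complete Synthesis of Tempered Certificates

**Theorem 7.1.** Given a linear PP with $k$ non-additive transitions and a Streett pair, one can compute a linear tempered certificate, or determine that none exists, in time $2^k$ times a polynomial in the input size. In particular, for every fixed $k$, a sound polynomial-time verifier subsumes WORST.

The main subroutine searches for an $N$-tempered component over $U$ ranking a given transition $\tau^*$. The difficulty is condition (iii) of Lemma 6.2, because the zero set of the drift depends on the unknown $\eta$. We find it by facial reduction, a standard method in convex optimization [15].

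**Procedure** $\mathrm{Find}(U,N,\tau^*)$.

1. Put $Z_\tau=\emptyset$ for each $\tau\in U\setminus N$.
2. Let $\mathcal K$ be the cone of linear functions $\eta$ such that:
   - UnAffect holds on $U$, and NonNeg holds on $N\cup\{\tau^*\}$;
   - for each $\tau\in U\setminus N$, every jump is bounded above on $G_\tau$ and vanishes on $Z_\tau$.

   Compute a rational point $\eta^\circ$ in the relative interior of $\mathcal K$.
3. For each $\tau\in U\setminus N$, put $Z'_\tau=\{s\in G_\tau\mid d_\tau\eta^\circ(s)=0\}$. If some jump $J_{\tau,i}\eta^\circ$ does not vanish on $Z'_\tau$, replace every $Z_\tau$ by $Z'_\tau$ and return to Step 2.
4. Let $\mu$ be the minimum of $d_{\tau^*}\eta^\circ$ on $G_{\tau^*}$. If $\mu>0$, return $\eta^\circ/\mu$. Otherwise fail.

**Lemma 7.2.** Find runs in polynomial time. It returns a linear $N$-tempered component over $U$ ranking $\{\tau^*\}$ if one exists, and it fails otherwise.

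*Proof.* For $\tau\in U$ and $s\in G_\tau$, the map $\eta\mapsto d_\tau\eta(s)$ is linear and non-negative on $\mathcal K$. Since $\eta^\circ$ lies in the relative interior,
$$d_\tau\eta^\circ(s)=0\quad\Longrightarrow\quad d_\tau\eta(s)=0\ \text{ for all }\eta\in\mathcal K.\tag{4}$$

By Lemma 6.2, every desired component lies in the initial cone. It stays in the cone when Step 3 repeats. Indeed, its drift vanishes on $Z'_\tau$ by (4), so its jumps vanish there by (iii).

At Step 4, the function $\eta^\circ$ is tempered on $U\setminus N$ by Lemma 6.2. The minimum $\mu$ exists because it is the value of a feasible, bounded LP. If $\mu>0$, the output is a desired component. If $\mu=0$, then (4) shows that no member of $\mathcal K$ ranks $\tau^*$.

For the running time, note that $Z_\tau\subseteq Z'_\tau$, since vanishing jumps imply vanishing drift. Each repetition therefore intersects $\mathcal K$ with a linear subspace that misses $\eta^\circ$. The dimension drops, so there are at most $|L|(n+1)$ repetitions.

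Each nonempty $Z'_\tau$ is a face of the guard. We store it by listing the guard inequalities that are tight on it, which LP identifies. Thus coefficient sizes do not grow between rounds.

By Farkas' lemma, $\mathcal K$ is the projection of a polyhedral cone with a description of polynomial size. For each inequality of that cone, use LP to find a point where it is strict, if there is one. The sum of these points lies in the relative interior, and it projects into the relative interior of $\mathcal K$. ∎

*Proof of Theorem 7.1.* Start with $U=\Delta\setminus\mathsf{Inf}$. While $U$ meets $\mathsf{Fin}$, call Find for each $\tau^*\in U$ and each of the at most $2^k+1$ admissible sets $N$. When a call succeeds, append its output and remove $\tau^*$ from $U$. If all calls fail, report that there is no certificate.

There are at most $|\Delta|^2(2^k+1)$ calls. The proof of Lemma 3.3 applies to tempered certificates, with $N$ replaced by $N\cap U$. Also, an $N$-tempered component ranking $T$ is an $N$-tempered component ranking any single element of $T$. So the algorithm fails only when no linear tempered certificate exists. The last assertion follows from Theorem 6.3. ∎

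### 7.2 Programs with Many Non-Additive Transitions

We do not know whether the factor $2^k$ is needed to subsume WORST. The next result shows that the obstruction of Theorem 4.1 is unlikely to apply.

**Theorem 7.3.** There is a set in NP that contains every linear PP and Streett pair for which almost-sure satisfaction fails, and contains no instance with a linear WORST certificate. Consequently, a reduction as in Theorem 4.1 with WORST in place of STAB would imply NP = coNP. This remains true without the bounds on variables, components and probabilistic transitions.

*Proof.* Identify a state $(\ell,\boldsymbol x)$ with the vector $(\boldsymbol x,1)$ in the $\ell$-th summand of $\bigoplus_L\mathbb R^{n+1}$. This space has dimension $m=|L|(n+1)$. Linear functions on states become linear functionals, and branches become linear maps.

Let $\mathcal C_\tau$ be the closed cone generated by $G_\tau$, and put
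$$\mathcal D_\tau=\Bigl\{\sum_i\bigl(\tau_i(v_i)-v_i\bigr)\Bigm| v_i\in\mathcal C_\tau\Bigr\}.$$
NonNeg at $\tau$ means that $\eta\ge0$ on $\mathcal C_\tau$. Worst at $\tau$ means that $\eta\le0$ on $\mathcal D_\tau$. For a sequence $\pi=(\pi_1,\dots,\pi_r)$ of distinct transitions, put
$$\mathcal Q_\pi=\bigcap_{j=1}^r\bigl(\mathcal C_{\pi_j}-\mathcal D_{\pi_1}-\dots-\mathcal D_{\pi_{j-1}}\bigr).$$
This is the projection of a polyhedral cone with a description of polynomial size.

A *refutation* consists of a set $U\subseteq\Delta\setminus\mathsf{Inf}$ that meets $\mathsf{Fin}$, together with a list for each $\tau^*\in U$. The list contains at most $m+1$ sequences over $U$ that end in $\tau^*$. We require that no linear $\eta$ satisfies
$$\text{UnAffect on }U,\qquad\text{Rank at }\tau^*,\qquad\eta\ge0\text{ on }\mathcal Q_\pi\text{ for every listed }\pi.\tag{5}$$
Refutations can be checked by LP, so the instances that have one form a set in NP.

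*A refutation excludes linear WORST certificates.* Otherwise Lemma 3.3 gives a linear WORST component $\eta$ over $U$, ranking some $T$. Take $\tau^*\in T$ and a sequence $\pi$ over $U$ ending in $\tau^*$. If NonNeg holds on $U$, then $\eta\ge0$ on $\mathcal Q_\pi\subseteq\mathcal C_{\pi_1}$. If Worst holds on $U\setminus T$, take the first $j$ with $\pi_j\in T$. Then $\eta\ge0$ on the $j$-th set in the intersection. In both cases $\eta$ satisfies (5), a contradiction.

*Every failing instance has a refutation.* There is a set $U\subseteq\Delta\setminus\mathsf{Inf}$ meeting $\mathsf{Fin}$ that, with positive probability, is exactly the set of transitions taken infinitely often. Fix $\tau^*\in U$.

Suppose a path from a state $s$ uses only $U$ and ends with its first use of $\tau^*$. List its transitions in order of first occurrence as $\pi$. The displacement before the first use of $\pi_j$ lies in $\mathcal D_{\pi_1}+\dots+\mathcal D_{\pi_{j-1}}$. Hence $s\in\mathcal Q_\pi$.

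If some $\eta$ satisfied (5) with *all* sequences over $U$ ending in $\tau^*$ listed, then no such path could start where $\eta<0$. Lemma 3.4 with $\rho=0$ would then contradict the choice of $U$. So these finitely many convex constraints on $\eta$ have no common solution. By Helly's theorem, at most $m+1$ of them already have none. This gives the list for $\tau^*$.

Finally, a reduction as in the statement would put the complement of an NP-complete problem in NP. ∎

## 8 Related Work

The closest works are [1] and [2]. They introduce the lazy conditions, prove soundness and give the synthesis procedures studied here. The view of a lexicographic certificate as a sequence of one-dimensional components is taken from [1].

Without probabilistic transitions, lazy termination certificates are the ranking functions of Bradley, Manna and Sipma [16]. Ben-Amram and Genaim [7] show that their existence over the rationals is decidable in polynomial time, and becomes NP-complete when the number of components is bounded by a fixed $d\ge2$. Our hardness results need no such bound. Chatterjee et al. [17] prove NP-hardness for linear ranking supermartingales with angelic non-determinism, which we do not use.

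Stability at negativity says that $\{\eta<0\}$ is inductive, so it leads to the bilinear constraints of linear invariant generation [18]. Related lower bounds concern ranking functions with preconditions [19] and propositional invariants of polynomial length [20]. Existence of polyhedral invariants with an unbounded number of faces is undecidable [21]. Corollary 4.4 allows only one inequality per location, and its negative instances are actually unsafe.

Multiplying an inequality by a non-negative factor and then linearizing is the basic step of the Sherali–Adams method [22]. Pardalos and Vavasis [23] showed that a single concave direction makes quadratic programming NP-hard. Section 4 combines these themes with the reflections of [12, 13], and realizes the multiplication by a sign-preserving coin toss.

Exponential supermartingales are classical. Wang et al. [24] synthesize exponentials of affine functions to bound assertion-violation probabilities. They also decompose guards into a polytope and a cone, as in Lemma 6.2. Their complete algorithm is not guaranteed to run in polynomial time. Huang et al. [25] relax non-negativity by requiring strict decrease and bounded differences throughout a loop. Condition (3) also permits zero drift and unbounded downward jumps, both of which are needed to contain WORST.

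## 9 Conclusion

For linear probabilistic programs, no sound polynomial-time verifier subsumes the lazy rule unless P = NP, and exact synthesis of linear lazy certificates is ∃ℝ-complete. The worst-case fragment is NP-complete. Tempered certificates subsume that fragment in polynomial time when the number of non-additive transitions is fixed.

Two cases remain open: whether a sound polynomial-time verifier can subsume WORST on all linear programs, and whether one can subsume STAB on programs with only additive transitions. We have not implemented the algorithm of Section 7.

## References

[1] T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.

[2] T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024. arXiv:2304.11363.

[3] A. Abate, M. Giacobbe, D. Roy. Stochastic omega-regular verification and control with supermartingales. CAV 2024.

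[4] S. Kura, H. Unno. A hierarchy of supermartingales for ω-regular verification. PLDI 2026. arXiv:2512.00270.

[5] S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018.

[6] K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. FM 2021. arXiv:2108.02188.

[7] A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015. arXiv:1504.05018.

[8] L. Pitt, L. G. Valiant. Computational limitations on learning from examples. J. ACM 35, 1988.

[9] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[10] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.

[11] M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

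[12] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. Math. Oper. Res. 26, 2001.

[13] V. Kaibel, K. Pashkovich. Constructing extended formulations from reflection relations. IPCO 2011.

[14] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. STOC 2018.

[15] J. M. Borwein, H. Wolkowicz. Facial reduction for a cone-convex programming problem. J. Austral. Math. Soc. 30, 1981.

[16] A. R. Bradley, Z. Manna, H. B. Sipma. Linear ranking with reachability. CAV 2005.

[17] K. Chatterjee, H. Fu, P. Novotný, R. Hasheminezhad. Algorithmic analysis of qualitative and quantitative termination problems for affine probabilistic programs. POPL 2016.

[18] M. Colón, S. Sankaranarayanan, H. B. Sipma. Linear invariant generation using non-linear constraint solving. CAV 2003.

[19] A. M. Ben-Amram. The hardness of finding linear ranking functions for lasso programs. arXiv:1408.5955, 2014.

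[20] Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.

[21] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[22] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3, 1990.

[23] P. M. Pardalos, S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. 1, 1991.

[24] J. Wang, Y. Sun, H. Fu, K. Chatterjee, A. K. Goharshady. Quantitative analysis of assertion violations in probabilistic programs. PLDI 2021. arXiv:2011.14617.

[25] M. Huang, H. Fu, K. Chatterjee, A. K. Goharshady. Modular verification for almost-sure termination of probabilistic programs. OOPSLA 2019.
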